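\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}
\def\bbr{{\mathbb R}}
\def\cR{{\cal R}}
\def\cE{{\cal E}}
\def\cK{{\cal K}}
\def\cH{{\cal H}}
\def\cF{{\cal F}}
\def\ve{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Adaptive sequential estimation for ergodic diffusion processes observed through a grid:\\ Pinsker's constant and the lemniscate constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift of a scalar ergodic diffusion with unit diffusion coefficient is estimated on $[0,1]$ when, during a time $T$, one sees only which cell of a uniform grid of mesh $\delta\ge 1/T$ contains the process. For a periodic Sobolev ball of integer order $k$ and squared radius $r$, the Pinsker constant of the fully observed model is attainable if and only if $\Theta=T\delta^{2k+1}\to0$. If $\Theta\to\infty$, in particular for a fixed grid, the minimax quadratic risk is equivalent to $r\,(\pi\delta/(2\varpi\ln\Theta))^{2k}$, where $\varpi$ is the lemniscate constant. One sequential procedure, which uses an a priori bound on the class of drifts but neither $k$ nor $r$, is efficient in both cases.
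\end{abstract}

\section{Introduction}

We study nonparametric estimation of the drift $S$ on $[0,1]$ in the model
\begin{equation}\label{sde}
\d y_t=S(y_t)\,\d t+\d w_t,\qquad y_0=0,
\end{equation}
where $w$ is a standard Wiener process, when the position is recorded with finite resolution. Given an integer $m$, put $\delta=1/m$ and $x_l=l\delta$. The observation is
\begin{equation}\label{obs}
Z_t=\#\{0\le l\le m:\ x_l\le y_t\},\qquad 0\le t\le T.
\end{equation}

For a fully observed path, Dalalyan and Kutoyants \cite{DaKu} and Dalalyan \cite{Da} carried Pinsker's theorem \cite{Pi} over to this model, for a local risk weighted by the squared ergodic density. Galtchouk and Pergamenshchikov \cite{GaPe} treated the global unweighted risk on an interval. Their procedure cuts the interval into about $T$ cells and runs a sequential estimator in each cell. This suggests two questions. If the cells are all that one sees, how many of them does Pinsker's constant require? And what replaces this constant when there are fewer?

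Discretization in time has been studied extensively, see for example \cite{GoHoRe,GaPe2}. Less is known about discretization in space. Level crossings and hitting times were used for parametric inference in \cite{Fl,GeLa}. Bal and Chou \cite{BaCh} studied when exactly known exit time distributions determine the drift. Newton and Vega Coso \cite{NeVe} found polynomial minimax rates from exit times and exit sides, with starting points that are observed and spread over the whole interval. In \eqref{obs} every excursion starts on the grid, and the recovery of $S$ inside a cell is a severely ill-posed inverse problem. For linear problems of this type, exact constants were found by Golubev and Khasminskii \cite{GoKh}. Our problem is nonlinear, and for a fixed grid the error of linearization is far larger than the noise.

We answer both questions for periodic Sobolev balls of integer order $k$ and all $1\le m\le T$. Pinsker's constant is attainable exactly when $m/T^{1/(2k+1)}\to\infty$. When this ratio tends to zero, the durations of the excursions resolve the drift below the mesh by a logarithmic factor, and we find the exact minimax constant. A single adaptive procedure attains both constants. When $m$ is of order $T^{1/(2k+1)}$ we obtain the rate and a strict loss of efficiency, but not the value of the constant.

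The new constant comes from the conformal map of the square that has the cell as a diagonal. This square is familiar from the description of the reachable states of the heat equation \cite{DaEr,KeNoTu}, although we use no result from that theory.

Section 2 states the results and Section 3 constructs the procedure. The upper and lower bounds are proved in Sections 4 and 5. Auxiliary statements are proved in the Appendix.

\section{Main results}

Fix $L\ge2$. Let $\Sigma_L$ be the set of Borel functions $S$ on $\bbr$ such that
$$
|S(x)|\le L(1+|x|)\quad\mbox{for all }x,\qquad S(x)\,\mathrm{sign}\,x\le-1/L\quad\mbox{for }|x|\ge L .
$$
For $S\in\Sigma_L$ the process \eqref{sde} is ergodic, with density $q=q_S$ proportional to $\exp(2\int_0^xS)$. On $[0,1]$ we have $0<q_*\le q_S\le q^*$, with bounds depending only on $L$. The risk of an estimator is
$$
\cR(\hat S,S)=\E_S\|\hat S-S\|^2,\qquad \|f\|^2=\int_0^1|f(x)|^2\d x .
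$$
Let $H^k_{per}$ be the periodic Sobolev space on $[0,1]$. For an integer $k\ge1$ and $0<r\le L^2$ we set
$$
W^k_r=\Big\{S\in\Sigma_L:\ S|_{[0,1]}\in H^k_{per},\ \sum_{j=0}^k\|S^{(j)}\|^2\le r\Big\}.
$$

\begin{remark}
In contrast with \cite{GaPe}, the ball is centred at zero and no Lipschitz bound is imposed. Ergodicity is provided by the values of $S$ outside $[0,1]$, which are unknown.
\end{remark}

The Pinsker constant of \cite{GaPe} is
$$
\gamma(S)=((2k+1)r)^{1/(2k+1)}\Big(\frac{kJ(S)}{\pi(k+1)}\Big)^{2k/(2k+1)},\qquad J(S)=\int_0^1\frac{\d x}{q_S(x)} .
$$
We also put
$$
\Theta=T\delta^{2k+1},\qquad \varpi=2\int_0^1\frac{\d t}{\sqrt{1-t^4}}=2.622\ldots,\qquad \beta=\frac{\pi}{4\varpi}.
$$
Throughout, $m=m(T)$ is any integer with $1\le m\le T$, and $T\to\infty$, possibly along a sequence. In Section 3 we construct an estimator $\hat S_*$ from $Z$, $T$, $m$ and $L$ alone.

\begin{theorem}\label{Th.up}
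Let $k\ge1$ and $0<r\le L^2$.

{\rm(i)} If $\Theta\to0$, then
\begin{equation}\label{pinsker}
\limsup_{T\to\infty}\,T^{2k/(2k+1)}\sup_{S\in W^k_r}\frac{\cR(\hat S_*,S)}{\gamma(S)}\le1 .
\end{equation}
If $\Theta$ is merely bounded, the left-hand side is finite.

{\rm(ii)} If $\Theta\to\infty$, then
$$
\limsup_{T\to\infty}\Big(\frac{\ln\Theta}{\delta}\Big)^{2k}\sup_{S\in W^k_r}\cR(\hat S_*,S)\le r\Big(\frac{\pi}{2\varpi}\Big)^{2k}.
$$
\end{theorem}

Neither bound can be improved. Below, the infimum is over all estimators based on \eqref{obs}.

\begin{theorem}\label{Th.low}
Let $k\ge1$ and $0<r\le L^2$.

{\rm(i)} One always has
$$
\liminf_{T\to\infty}\,T^{2k/(2k+1)}\inf_{\hat S}\sup_{S\in W^k_r}\frac{\cR(\hat S,S)}{\gamma(S)}\ge1 ,
$$
and the inequality is strict if $\liminf\Theta>0$.

{\rm(ii)} If $\Theta\to\infty$, then
$$
\liminf_{T\to\infty}\Big(\frac{\ln\Theta}{\delta}\Big)^{2k}\inf_{\hat S}\sup_{S\in W^k_r}\cR(\hat S,S)\ge r\Big(\frac{\pi}{2\varpi}\Big)^{2k}.
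$$
\end{theorem}

Thus some estimator satisfies \eqref{pinsker} if and only if $\Theta\to0$. For fixed $m$ the minimax risk is equivalent to $r(\pi/(2\varpi m\ln T))^{2k}$. This includes $m=1$, where the process is never located inside the interval of estimation.

We write $C,c$ for positive constants that do not depend on $T$, $m$ or $S$. In Section 3, in Subsection 4.1 and up to inequality \eqref{loss} they depend only on $L$.

\section{Adaptive procedure}

Let $\ell_t(x)$ be the local time of $y$ and $I_l=(x_{l-1},x_l)$, $1\le l\le m$. The law of $y$ on $[0,T]$ is equivalent to the Wiener measure. Hence $\{t:y_t=x_l\}$ is a.s. the boundary of $\{t:Z_t>l\}$, and L\'evy's formula \cite[XII.2.9]{ReYo} recovers $\ell_t(x_l)$ from this set. So we observe the local times on the grid, and the durations and end points of the excursions into the cells.

Erase the time that $y$ spends outside $I_l$, map $I_l$ affinely onto $(0,1)$, and measure time in units of $\delta^2$. By Tanaka's formula, the resulting process solves
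\begin{equation}\label{refl}
X^l_t=\int_0^ts_l(X^l_u)\,\d u+B^l_t+\tfrac12(\ell^0_t-\ell^1_t),\qquad s_l(x)=\delta S(x_{l-1}+\delta x).
\end{equation}
Here $B^l$ is a Wiener process and $\ell^0,\ell^1$ are the rescaled local times at the ends. Thus $X^l$ is a reflected diffusion on $[0,1]$. A \emph{cycle} is a passage of $X^l$ from $0$ to $1$ and back to $0$. Successive cycles are i.i.d.

For one cycle and $i,j\in\{0,1\}$, let $V_i$ be the increment of $\ell^i/2$, and put
$$
U_{ij}(\lambda)=\sum(1-e^{-\lambda\zeta}),\qquad\Re\lambda\ge0 .
$$
The sum is over the durations $\zeta$ of the excursions in $(0,1)$ that start at $i$ and end at $j$. We regard
$$
M=\big(V_0,\ V_1,\ \theta\mapsto U(\mathrm i\theta)/(1+\theta^2)\big)
$$
as an element of the Hilbert space $\cH=\bbr^2\oplus H^1(\bbr;{\mathbb C}^{2\times2})$. Let $\mu(s)$ be its mean when the drift in \eqref{refl} is $s$. We put $\boldsymbol\mu(S)=(\mu(s_l))_{l\le m}$ and equip $\cH^m$ with the norm $|v|^2=\delta^{-1}\sum_l\|v_l\|^2_\cH$.

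In each cell we stop after $N=\lceil c_*T/\delta\rceil$ cycles, and we let $\hat M\in\cH^m$ be the vector of the averages of $M$. It is observed on the event $\Gamma$ that $y$ completes all these cycles by time $T$. Set
$$
\nu=(T\delta)^{-1/2},\qquad \Xi=|\hat M-\boldsymbol\mu(S)|/\nu .
$$

To describe $\mu(s)$, let $\rho$ be proportional to $\exp(2\int_0^xs)$, with $\int_0^11/\rho=1$. For the equation
\begin{equation}\label{ode}
(\rho u')'=2\lambda\rho u,\qquad \Re\lambda\ge0,
\end{equation}
let $\Lambda(\lambda)$ be the symmetric matrix that takes $(u(0),u(1))$ to $(-\rho u'(0),\rho u'(1))$. The matrix $\Lambda(0)$ has entries $(-1)^{i+j}$, whatever $s$ is. The next statement is proved in Appendix A.2.

\begin{proposition}\label{Pr.cyc}
We have $\E V_i=\rho(i)$ and $\E U(\lambda)=\Lambda(\lambda)-\Lambda(0)$. Moreover, there are $c_*,C_*>0$, depending only on $L$, such that for $S\in\Sigma_L$
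$$
\P_S(\Gamma^c)\le CT^{-2},\qquad \P_S(\Xi>x)\le Ce^{-c\sqrt x},\qquad \P_S(\Xi>C_*)\le Cm^{-2}.
$$
\end{proposition}

The first estimator is meant for coarse grids. Let $\Pi_\Omega$ be the projection onto the span of the functions $e^{2\pi\mathrm ijx}$ with $2\pi|j|\delta\le\Omega$. Put
$$
\cK=\{f\in H^1[0,1]:\ \sup|f|\le2L,\ \|f'\|\le L\},\qquad \cE(\Omega)=\exp(\beta\Omega+\Omega^{2/3}).
$$
The set $\cK$ contains the restriction of every $S\in W^k_r$. We call $f\in\cK$ \emph{$\Omega$-admissible} if
$$
\|f-\Pi_\Omega f\|<\cE(\Omega)\nu\quad\mbox{and}\quad|\hat M-\boldsymbol\mu(f)|<\Omega^3\nu .
$$
In the spirit of Lepski's method \cite{Le}, let $\hat\Omega$ be the least positive integer for which an admissible function $\hat f$ exists. For measurability, we take the first admissible term of a fixed sequence whose pairs $(f,\boldsymbol\mu(f))$ are dense among all such pairs. We define
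$$
\hat S_1=\Chi_\Gamma\,\Pi_{\hat\Omega+\sqrt{\hat\Omega}}\,\hat f .
$$

The second estimator, meant for fine grids, is a blockwise Stein rule (see \cite{CaTs}). Let $\hat q_l$ be the point of $[q_*/2,2q^*]$ nearest to $\ell_T(x_l)/T$. For $|j|<n_*=\min(m/2,\sqrt T)$ put
\begin{equation}\label{dft}
Y_l=\frac1{2\delta}\ln\frac{\hat q_l}{\hat q_{l-1}},\qquad
\hat\theta_j=\frac\delta{c_j}\sum_{l=1}^mY_l\,e^{-2\pi\mathrm ij(x_l-\delta/2)},\qquad c_j=\frac{\sin\pi j\delta}{\pi j\delta},
\end{equation}
with $c_0=1$. Group these indices into blocks $B$ according to the integer part of $\ln^2(1+|j|)$. With $\hat J=\delta\sum_{l=1}^m1/\hat q_l$ and $\hat v_B=T^{-1}\hat J\sum_{j\in B}c_j^{-2}$, set
$$
\hat S_2(x)=\sum_B\hat\lambda_B\sum_{j\in B}\hat\theta_je^{2\pi\mathrm ijx},\qquad
\hat\lambda_B=\Big(1-\frac{\hat v_B}{\sum_{j\in B}|\hat\theta_j|^2}\Big)_+ .
$$
Finally, $\hat S_*$ is the projection of $\hat S_2$ onto the closed $L_2$-ball with centre $\hat S_1$ and radius $K_*\nu$. The constant $K_*=K_*(L)$ is fixed in Subsection 4.3.

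The analysis rests on the following deterministic inequality.

\begin{theorem}\label{Th.stab}
There is a function $\ve(\Omega)$, depending only on $L$ and tending to $0$ as $\Omega\to\infty$, such that for all $m\ge1$, $\Omega\ge1$ and $f,\tilde f\in\cK$
$$
\|\Pi_{\Omega+\sqrt\Omega}(f-\tilde f)\|\le\ve(\Omega)\Big(\|f-\tilde f\|+e^{\beta\Omega+\sqrt\Omega}\,|\boldsymbol\mu(f)-\boldsymbol\mu(\tilde f)|\Big).
$$
\end{theorem}

\section{Upper bound}

\subsection{Proof of Theorem \ref{Th.stab}}

We begin with one cell. The rescaled drifts $s,\tilde s$ belong to $\cK$. Put $g=s-\tilde s$, extended by zero, and $d=\|\mu(s)-\mu(\tilde s)\|_\cH$. Let $\|\cdot\|_2$ be the norm of $L_2(\bbr)$, and let $P$ be the projection onto the frequencies $|\xi|\le\Omega+2\sqrt\Omega$. We claim that, uniformly as $\Omega\to\infty$,
\begin{equation}\label{local}
\|Pg\|_2\le o(1)\big(\|g\|_2+e^{\beta\Omega+\sqrt\Omega}d\big).
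\end{equation}

Shift the cell to $[-1/2,1/2]$. For $\kappa\in\mathbb C$ consider the system
\begin{equation}\label{dirac}
p'=\kappa p+sn,\qquad n'=-\kappa n+sp .
\end{equation}
For $\kappa\ne0$ it is equivalent to the equation \eqref{ode} with $2\lambda=\kappa^2$, through $p=\sqrt\rho\,(u+u'/\kappa)$ and $n=\sqrt\rho\,(u-u'/\kappa)$. Take the solution with $p(0)=1$, $n(0)=0$, and the corresponding solution for $\tilde s$. Define the entire function
$$
G(\kappa)=\int_{-1/2}^{1/2}g\,(p\tilde p-n\tilde n)\,\d x .
$$
Gronwall's inequality gives $|p|+|n|\le Ce^{|\Re\kappa|/2}$ on the cell. Hence
\begin{equation}\label{G1}
|G(\kappa)|\le C\|g\|_2\,e^{|\Re\kappa|},\qquad\kappa\in\mathbb C .
\end{equation}

By \eqref{dirac}, $(n\tilde p-p\tilde n)'=g(p\tilde p-n\tilde n)$. Integrating, we obtain an identity of Alessandrini's type \cite{Al}: for $\kappa^2=2\mathrm i\theta$ with real $\theta\ne0$,
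$$
\kappa G(\kappa)=2\,v^\top(\tilde D-D)\tilde v,\qquad D_{ij}=\Lambda_{ij}(\mathrm i\theta)/\sqrt{\rho_i\rho_j}\,.
$$
Here $\rho_0,\rho_1$ are the values of $\rho$ at the two ends, and $v$ is the vector of the values of $(p+n)/2$ there. By Proposition \ref{Pr.cyc} and the embedding $H^1(\bbr)\subset L_\infty(\bbr)$,
$$
|\rho_i-\tilde\rho_i|\le d,\qquad|\Lambda-\tilde\Lambda|(\mathrm i\theta)\le C(1+\theta^2)d,\qquad|\Lambda(\mathrm i\theta)|\le C(1+\theta^2).
$$
Since $c\le\rho\le C$, this yields
\begin{equation}\label{G2}
|\kappa G(\kappa)|\le C(1+|\kappa|^4)\,d\,e^{|\Re\kappa|}\qquad\mbox{if }\Re\kappa^2=0 .
\end{equation}
The exponential factors in \eqref{G1} and \eqref{G2} agree because the solutions are normalized at the midpoint.

Let $2R=\Omega+3\sqrt\Omega$ and $A=C(\|g\|_2+e^{2\beta R}d)$. By \eqref{G1} and \eqref{G2}, Lemma \ref{Le.sector} applies to $zG(\mathrm iz)/(1+z)^4$. It gives
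$$
|G(\mathrm it)|\le A\,t^{-1}(1+t)^4e^{-c\Omega^{1/4}},\qquad0<2t\le\Omega+2\sqrt\Omega .
$$
We use \eqref{G1} for $t\le1/\Omega$ and note that $G(-\mathrm it)=\overline{G(\mathrm it)}$. Then
\begin{equation}\label{G3}
\int_{2|t|\le\Omega+2\sqrt\Omega}|G(\mathrm it)|^2\d t\le CA^2/\Omega .
\end{equation}

By Lemma \ref{Le.kernel}, $G(\kappa)=\int h(x)e^{2\kappa x}\d x$ with $h=g+Kg$. So \eqref{G3} says that $\|Ph\|_2\le CA/\sqrt\Omega$. Since $g=h-(I+K)^{-1}Kh$,
$$
\|Pg\|_2\le C\|Ph\|_2+C\|K(I-P)\|\,\|g\|_2 .
$$
The operators $K$ form a compact set of Hilbert--Schmidt operators, so $\|K(I-P)\|\to0$ uniformly. As $3\beta<1$, we obtain \eqref{local}.

We now sum over the cells. Let $g(x)=\delta(f-\tilde f)(\delta x)$ on $[0,m]$, and let $g_l,d_l$ be the above quantities for the cell $l$. Then
$$
\sum_l\|g_l\|_2^2=\delta\|f-\tilde f\|^2,\qquad\sum_ld_l^2=\delta|\boldsymbol\mu(f)-\boldsymbol\mu(\tilde f)|^2 .
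$$
Let $\phi(x)=m^{-1/2}\sum a_je^{\mathrm i\xi_jx}$, where $\xi_j=2\pi j/m$, $|\xi_j|\le\Omega+\sqrt\Omega$ and $\sum|a_j|^2=1$. Fix $\chi\in C_c^\infty(-1,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. The functions $\phi_l=\chi\,\phi(\cdot+l-1)$ satisfy $\sum_l\|\phi_l\|_2^2\le3$. For their Fourier transforms, the discrete Parseval identity in $l$ and the Cauchy--Schwarz inequality give
$$
\sum_l|\hat\phi_l(\xi)|^2=\sum_{i=1}^m\Big|\sum_{j\equiv i\ (m)}a_j\hat\chi(\xi-\xi_j)\Big|^2\le C\sum_j|a_j|^2|\hat\chi(\xi-\xi_j)| .
$$
Therefore $\sum_l\|(I-P)\phi_l\|_2^2\le C\int_{|u|>\sqrt\Omega}|\hat\chi|=o(1)$, and
$$
\Big|\int_0^mg\bar\phi\Big|=\Big|\sum_l\int g_l\bar\phi_l\Big|\le\Big(3\sum_l\|Pg_l\|_2^2\Big)^{1/2}+o(1)\Big(\sum_l\|g_l\|_2^2\Big)^{1/2}.
$$
The supremum of the left-hand side over $\phi$ is $\sqrt\delta\,\|\Pi_{\Omega+\sqrt\Omega}(f-\tilde f)\|$. It remains to apply \eqref{local}. \qed

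\subsection{Coarse grids}

\begin{lemma}\label{Le.oracle}
There are an integer $\Omega_*$ and a bounded function $\ve_1(\Omega)\to0$, depending only on $L$, with the following property. If $S$ is $\Omega$-admissible for an integer $\Omega\ge\Omega_*$, then on $\Gamma$
$$
\|\hat S_1-S\|\le\|S-\Pi_\Omega S\|+\ve_1(\Omega)\cE(\Omega)\nu .
$$
\end{lemma}

\begin{proof}
We have $\hat\Omega\le\Omega$, so $\hat f$ is $\Omega$-admissible too. For $a=\|\Pi_{\Omega+\sqrt\Omega}(\hat f-S)\|$, Theorem \ref{Th.stab} gives
$$
a\le\ve(\Omega)\big(a+2\cE(\Omega)\nu+2\Omega^3e^{\beta\Omega+\sqrt\Omega}\nu\big).
$$
Choose $\Omega_*$ so that $\ve\le1/2$ on $[\Omega_*,\infty)$. Then $a\le C\ve(\Omega)\cE(\Omega)\nu$.

If $\hat\Omega+\sqrt{\hat\Omega}\ge\Omega$, then $\|\hat S_1-S\|\le a+\|S-\Pi_\Omega S\|$. Otherwise $\Omega-\hat\Omega\ge\sqrt{\Omega/2}$, and the same bound holds after adding
$$
\|\hat S_1-\Pi_\Omega\hat f\|\le\cE(\hat\Omega)\nu\le e^{-\beta\sqrt{\Omega/2}}\cE(\Omega)\nu .
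$$
This proves the lemma.
\end{proof}

For $S\in W^k_r$ we have $\|S-\Pi_\Omega S\|\le\sqrt r(\delta/\Omega)^k$. Let $\Omega_0$ be the least integer $\Omega\ge\Omega_*$ for which this bound is smaller than $\cE(\Omega)\nu$, that is, for which $\Omega^k\cE(\Omega)>\sqrt{r\Theta}$. Then $S$ is admissible for $\Omega=\max(\Omega_0,\lfloor\Xi^{1/3}\rfloor+1)$. Hence on $\Gamma$
\begin{equation}\label{loss}
\|\hat S_1-S\|\le\sqrt r(\delta/\Omega_0)^k+\ve_1(\Omega_0)\cE(\Omega_0)\nu+C\cE(\Xi^{1/3}+1)\nu .
\end{equation}
By Proposition \ref{Pr.cyc}, $\E_S\,\cE^4(\Xi^{1/3}+1)\le C$. On $\Gamma^c$ the losses of $\hat S_1$ and $\hat S_*$ are bounded, because $\nu\le1$. So this event contributes $O(T^{-2})$ to the risks.

Let $\Theta\to\infty$. Then $\Omega_0\sim\ln\Theta/(2\beta)$, and $\nu=\delta^k/\sqrt\Theta=o((\delta/\Omega_0)^k)$. The minimality of $\Omega_0$ gives $\cE(\Omega_0)\nu=O((\delta/\Omega_0)^k)$. Since $\|\hat S_*-\hat S_1\|\le K_*\nu$, inequality \eqref{loss} yields
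$$
\sup_{S\in W^k_r}\cR(\hat S_*,S)\le(1+o(1))\,r\,(2\beta\delta/\ln\Theta)^{2k}.
$$
This is Theorem \ref{Th.up}(ii). \qed

\subsection{Fine grids}

We now prove Theorem \ref{Th.up}(i). If $\Theta$ is bounded and $r\Theta\ge1$, then $\Omega_0$ is bounded, and \eqref{loss} gives a risk $O(\nu^2)=O(T^{-2k/(2k+1)})$. So assume that $r\Theta\le1$.

Then $\Omega_0=\Omega_*$. By \eqref{loss} there is $K_*=K_*(L)$ such that $\|\hat S_1-S\|\le K_*\nu$ on $\Gamma\cap\{\Xi\le C_*\}$; this is our choice of $K_*$. On this event $\|\hat S_*-S\|\le\|\hat S_2-S\|$. By \eqref{loss}, Proposition \ref{Pr.cyc} and the Cauchy--Schwarz inequality, the complement contributes at most $C\nu^2/m=C/T$. It is therefore enough to study $\hat S_2$.

Put $Q_l=\ell_T(x_l)/(Tq(x_l))$ and $\eta_l(t)=\int_0^t(\Chi_{I_l}/q)(y_u)\,\d w_u$. The It\^o--Tanaka formula for a primitive of $\Chi_{I_l}/q$ gives
$$
T(Q_l-Q_{l-1})/2=\eta_l(T)+O(\delta).
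$$
By Lemma \ref{Le.mom} and Burkholder's inequality, $Q_l-1=O(T^{-1/2})$ and $\eta_l(T)=O(\sqrt{T\delta})$ in every $L_p(\P_S)$. In particular, $Q_{l-1},Q_l\in[1/2,2]$ outside an event whose probability is $O(T^{-p})$ for every $p$. On that exceptional event we use $|Y_l|\le CT$. Elsewhere the truncation is inactive, and
$$
|\ln(Q_l/Q_{l-1})-(Q_l-Q_{l-1})|\le C|Q_l-Q_{l-1}|\,(|Q_l-1|+|Q_{l-1}-1|).
$$
Since $\ln(q(x_l)/q(x_{l-1}))=2\int_{I_l}S$ and $\delta\ge1/T$, we get
$$
Y_l=\frac1\delta\int_{I_l}S+\frac{\eta_l(T)}{T\delta}+r_l,\qquad\E_Sr_l^2\le\frac CT .
$$

As in \cite{GaPe}, stopping makes the noise Gaussian. Let $\tau_l$ be the time at which $\langle\eta_l\rangle$ reaches $T\int_{I_l}1/q$. By Knight's theorem \cite[V.1.9]{ReYo}, the $\eta_l(\tau_l)$ are independent centred normal variables with these variances. The differences $\eta_l(T)-\eta_l(\tau_l)$ are orthogonal. Their second moments are $\E_S|\langle\eta_l\rangle_T-\langle\eta_l\rangle_{\tau_l}|\le C\delta\sqrt T$, by Lemma \ref{Le.mom}. Their contribution to each $\hat\theta_j$ thus has second moment at most $CT^{-3/2}$.

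The linear map $(Y_l)\mapsto(\hat\theta_j)$ in \eqref{dft} satisfies $\sum|\hat\theta_j|^2\le(\pi/2)^2\delta\sum Y_l^2$. Applied to the cell means of a trigonometric polynomial of degree less than $m/2$, it returns the Fourier coefficients. So, if $\theta=(\theta_j)_{|j|<n_*}$ denotes the Fourier coefficients of $S$,
$$
\hat\theta=\theta+\xi+e,\qquad\E_S|e|^2\le C(T^{-1}+\delta^{2k}).
$$
Here $\xi$ is a centred Gaussian vector, $\E|\xi_j|^2=J(S)/(Tc_j^2)$, and the covariance operator of $\xi$ has norm at most $C/T$.

For a block $B$ put $v_B=\E|\xi_B|^2$, $z=|\hat\theta_B|$, $z_0^2=|\theta_B|^2+v_B$ and $\lambda_B=|\theta_B|^2/z_0^2$. The function $\min(z,t^2/z)$ is $1$-Lipschitz in $z$ and $2$-Lipschitz in $t$. Hence
$$
|\hat\lambda_B-\lambda_B|\,z=|\min(z,\hat v_B/z)-zv_B/z_0^2|\le2|z-z_0|+2|\sqrt{\hat v_B}-\sqrt{v_B}| .
$$
Moreover, $\E(|\theta_B+\xi_B|-z_0)^2\le z_0^{-2}\,\mathrm{Var}|\theta_B+\xi_B|^2\le C/T$ and $\E_S(\hat J-J(S))^2\le C(T^{-1}+\delta^2)$. There are $O(\ln^2T)$ blocks. Adding the frequencies $|j|\ge n_*$, we obtain
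\begin{equation}\label{stein}
\cR(\hat S_2,S)^{1/2}\le\Big(\sum_B\min_\lambda\{(1-\lambda)^2|\theta_B|^2+\lambda^2v_B\}\Big)^{1/2}+C\Big(\delta^k+\frac{\ln T}{\sqrt T}\Big).
\end{equation}

Define $n$ by
\begin{equation}\label{n}
(2n)^{2k+1}=\frac{(k+1)(2k+1)\,rT}{\pi^{2k}kJ(S)} ,
\end{equation}
and take $\lambda=(1-(\min_{j\in B}|j|/n)^k)_+$ in the block $B$. The sum in \eqref{stein} is then $O(T^{-2k/(2k+1)})$, as is $\delta^{2k}$. This proves the assertion for bounded $\Theta$.

If $\Theta\to0$, then $n\delta\to0$ and the last term of \eqref{stein} is negligible. Also $\max_B|j|/\min_B|j|\to1$ along the blocks. So, uniformly in $S$, the sum is at most
$$
\frac r{(2\pi n)^{2k}}+(1+o(1))\frac{J(S)}T\,\frac{4k^2n}{(k+1)(2k+1)}=(1+o(1))\,\gamma(S)\,T^{-2k/(2k+1)} .
$$
This proves \eqref{pinsker}. \qed

\section{Lower bound}

We perturb the function $S_0(x)=-\Chi_{\{|x|\ge2\}}\,\mathrm{sign}\,x$ on $[0,1]$.

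\subsection{Coarse grids}

The next statement, proved in Appendix A.5, provides a cell that can hardly be told from its mirror image. By the \emph{exit pair} we mean the time and the side of the first exit from $(-1/2,1/2)$.

\begin{proposition}\label{Pr.pair}
Fix $k\ge1$ and $0<\alpha<1/8$. Let $A\to\infty$, $\Omega=A/((1-4\alpha)\beta)$ and $0<\eta\le L/\Omega$. There is an even function $s\in H^k(\bbr)$, vanishing for $|x|\ge1/2-2\alpha$, such that uniformly in $\eta$:

{\rm(a)} $\|s^{(j)}\|_2=(1+o(1))\,\eta\,\Omega^j$ for $0\le j\le k$;

{\rm(b)} for either starting point $\pm(1/2-\alpha)$, the Hellinger distance between the laws of the exit pair under the drifts $s$ and $-s$ is at most $C\epsilon$, where $\epsilon=\eta e^{-A+\sqrt A}$.
\end{proposition}

Let $\Theta\to\infty$. Take $A=\frac12(1+\alpha)\ln\Theta$ and $\eta=(1-\alpha)\sqrt r\,\delta^{k+1}\Omega^{-k}$. Then
\begin{equation}\label{small}
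\epsilon^2\,T/\delta\le C\Theta e^{-2A+2\sqrt A}\to0 .
\end{equation}
For $\sigma\in\{-1,1\}^m$ put
$$
S_\sigma(x)=S_0(x)+\frac1\delta\sum_{l=1}^m\sigma_l\,s\Big(\frac{x-x_l}\delta+\frac12\Big).
$$
By (a), $\|S_\sigma^{(j)}\|^2\sim(1-\alpha)^2r(\delta/\Omega)^{2(k-j)}$. Also $\sup|S_\sigma-S_0|\to0$, because $\sup s^2\le2\|s\|_2\|s'\|_2$. So $S_\sigma\in W^k_r$ for large $T$.

Let $\sigma$ and $\sigma'$ differ only at the index $l$. Call a \emph{trip} a piece of path that begins when $y$ reaches one of the two points of $I_l$ at distance $\alpha\delta$ from its ends, and lasts until the next exit from $I_l$. Between trips the two drifts agree along the path, and during a trip $Z$ is constant. By the strong Markov property, $Z$ can be built from pieces that have the same laws under both drifts, together with two independent i.i.d.\ sequences of exit pairs, one for each starting point. Couple the first $n$ terms of these sequences optimally. By (b), the total variation distance between the two laws of $Z$ is at most
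$$
C\sqrt n\,\epsilon+\P_{S_\sigma}(\mbox{more than $n$ trips begin before }T).
$$

Each trip is preceded by a passage over a distance $\alpha\delta$ from an end of $I_l$. Apply Tanaka's formula to $(y-x_{l-1})_+$ and $(x_l-y)_+$ over these passages. It bounds $\alpha\delta$ times their expected number by $\E(\ell_T(x_{l-1})+\ell_T(x_l))+CT\le CT$. So the last probability is at most $CT/(n\delta)$. By \eqref{small}, we can choose $n$ so that the distance tends to zero, uniformly in $l$ and $\sigma$.

For any function $f$, the mean of $\int_{I_l}(f-S_\sigma)^2$ and $\int_{I_l}(f-S_{\sigma'})^2$ is at least $\|s\|_2^2/\delta$. Integrate this against the minimum of the two laws, average over $\sigma$ and sum over $l$, as in Assouad's lemma. We find
$$
\inf_{\hat S}\max_\sigma\cR(\hat S,S_\sigma)\ge(1-o(1))\frac{\eta^2}{\delta^2}
=(1-o(1))(1-\alpha)^2\,r\Big(\frac{1-4\alpha}{1+\alpha}\cdot\frac{2\beta\delta}{\ln\Theta}\Big)^{2k}.
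$$
Letting $\alpha\to0$ proves Theorem \ref{Th.low}(ii). \qed

\subsection{Fine and critical grids}

The density $q_{S_0}$ equals a constant $q_0=1/J(S_0)$ on $[0,1]$. Fix $0<\alpha<1/2$, and define $n$ by \eqref{n} with $S=S_0$ and with $(1-\alpha)r$ in place of $r$. For $0<j<n$ let $\phi_j=\sqrt2\cos2\pi jx$ and $\phi_{-j}=\sqrt2\sin2\pi jx$ on $[0,1]$, extended by zero. We use the prior
$$
S_\theta=S_0+\sum_{0<|j|<n}\theta_j\phi_j,\qquad\theta_j=t_j\zeta_j,\qquad t_j^2=\frac{(n/|j|)^k-1}{Tq_0}.
$$
The $\zeta_j$ are i.i.d., with a smooth compactly supported density, second moment at most $1$ and Fisher information at most $1+\alpha$.

Since $\sum t_j\to0$, we have $q_{S_\theta}\to q_0$ on $[0,1]$ and $\gamma(S_\theta)\to\gamma(S_0)$, uniformly in $\theta$. The squared Sobolev norm of $S_\theta$ is a sum of independent terms of size $O(1/n)$, with total mean at most $(1-\alpha)r+o(1)$. By Hoeffding's inequality, $S_\theta\notin W^k_r$ has probability at most $e^{-cn}$. We may assume that $\|\hat S\|^2\le r$, so this event is negligible.

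The score of the full path for $\theta_j$ is $\int_0^T\phi_j(y_t)\d w_t$. In the proof of the van Trees inequality (\cite{GiLe}, \cite[Lemma A.2]{GaPe}) the score is multiplied by the estimation error, which is here a function of $(Z,\theta)$. So it may be replaced by its conditional mean, and the Bayes risk is at least
\begin{equation}\label{vt}
\sum_{0<|j|<n}\frac1{{\cal I}_j+(1+\alpha)t_j^{-2}},\qquad
{\cal I}_j=\sup_\theta\E_{S_\theta}\Big(\E_{S_\theta}\Big[\int_0^T\phi_j(y_t)\d w_t\,\Big|\,Z\Big]\Big)^2 .
\end{equation}
By Lemma \ref{Le.mom}, ${\cal I}_j\le(1+o(1))Tq_0$ uniformly in $j$. Hence the sum is at least
$$
\frac{1-o(1)}{(1+\alpha)Tq_0}\cdot\frac{2nk}{k+1}=(1-o(1))\frac{(1-\alpha)^{1/(2k+1)}}{1+\alpha}\,\gamma(S_0)\,T^{-2k/(2k+1)} .
$$
Letting $\alpha\to0$ gives the first assertion of Theorem \ref{Th.low}(i).

For the strict inequality we pass to a subsequence. If $\Theta\to\infty$, it follows from part (ii). So let $\Theta$ have a finite positive limit. We shall show that
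\begin{equation}\label{lossinfo}
{\cal I}_j\le(1-c+o(1))Tq_0\qquad\mbox{for }n/4\le|j|\le n/2,
\end{equation}
with $c>0$ independent of $\alpha$. For these indices $t_j^{-2}\le Tq_0$. So \eqref{lossinfo} improves our bound for \eqref{vt} by a fixed multiple of $n/T$, and this completes the proof.

Let $a_1<b_1<a_2<\cdots$ be the successive times at which $y$ reaches the midpoint of a cell and then the grid. With $(\cF_t)$ the filtration of $y$, put
$$
D_i=\int_{a_i}^{b_i}\phi_j(y_t)\d w_t,\qquad\xi_i=D_i-\E[D_i\,|\,\cF_{a_i},b_i,y_{b_i}],\qquad\Delta=\sum_{a_i<T}\xi_i .
$$
Let $T'=b_i$ if $a_i<T<b_i$ for some $i$, and $T'=T$ otherwise. Put $F=\int_0^{T'}\phi_j(y_t)\d w_t$. Then $\E F^2=(1+o(1))Tq_0$, and $\E[F|Z]$ is the conditional score in \eqref{vt}.

Given $\cF_{a_i}$, $b_i$ and $y_{b_i}$, the path on $[a_i,b_i]$ is independent of $Z$. Hence $\E[\Delta|Z]=0$. Orthogonality of martingale increments gives $\E F\Delta=\E\Delta^2=\E\sum_{a_i<T}\xi_i^2$. Therefore
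$$
\E(\E[F|Z])^2\le\E(F-\Delta)^2=\E F^2-\E\sum_{a_i<T}\xi_i^2 .
$$
On $\Gamma$ the last sum has at least $mN\ge c_*T/\delta^2$ terms. So \eqref{lossinfo} follows once we know that $\E[\xi_i^2|\cF_{a_i}]\ge c\delta^2$ for large $T$.

Rescale the cell to $(0,1)$. The drift tends to zero uniformly. The function $\phi_j$ becomes $g=\sqrt2\cos(\omega x+\psi)$, with $\omega$ in a compact subset of $(0,\infty)$ that does not depend on $\alpha$. As the drift tends to zero, the law of the stopped path converges in total variation to that of a Wiener process $X$ started at $1/2$ and stopped at its exit time $\tau$.

Suppose that there is no positive lower bound, uniform over these $g$ and all small drifts. By compactness, for one such $g$ the integral $\int_0^\tau g(X)\d X$ is a limit in probability of functions of $(\tau,X_\tau)$, and hence is such a function. By It\^o's formula, so is $\int_0^\tau g'(X_t)\d t$. On $\{\tau>1\}$ the integral $\int_0^1g'(X_t)\d t$ is then a function of $(X_t)_{t\ge1}$, and so, by the Markov property, of $X_1$ alone. This is impossible, since Brownian bridges have full support and $g'$ is continuous and not constant. \qed

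\appendix
\section{Appendix}

\subsection{Moment bounds}

\begin{lemma}\label{Le.mom}
Let $S\in\Sigma_L$, $x,z\in[0,1]$, $T\ge1$ and $p\in\mathbb N$. Let $\tau_z$ be the hitting time of $z$. Then
$$
\E_S[\tau_z^p\,|\,y_0=x]\le C_p|x-z|,\qquad\E_S|\ell_T(x)-Tq(x)|^p\le C_pT^{p/2}.
$$
\end{lemma}

\begin{proof}
The definition of $\Sigma_L$ gives $q(v)/q(u)\le Ce^{-2|u-v|/L}$ whenever $v\le u\le1$ or $0\le u\le v$. For a starting point $x<z$, Kac's moment formula reads
$$
\E_x\tau_z^p=2p\int_x^z\int_{-\infty}^u\frac{q(v)}{q(u)}\,\E_v\tau_z^{p-1}\,\d v\,\d u ,
$$
and the case $x>z$ is symmetric. By induction, $\E_x\tau_z^p\le C_p|x-z|(1+|x|)^{p-1}$ for all real $x$.

Next, the function $f'(v)=2(\Chi_{\{v>x\}}-\int_{-\infty}^vq)/q(v)$ is uniformly bounded. By the It\^o--Tanaka formula,
$$
\ell_T(x)/q(x)-T=f(y_T)-f(0)-\int_0^Tf'(y_t)\,\d w_t .
$$
Since $vS(v)\le C$, we have $\E_S|y_T|^p\le C_pT^{p/2}$. Burkholder's inequality completes the proof.
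\end{proof}

\subsection{Proof of Proposition \ref{Pr.cyc}}

Let $\tau$ be the passage time of the process \eqref{refl} from $0$ to $1$, and let $h(x)=\int_x^11/\rho$. It\^o's formula for $h(X)$ gives $\E V_0=\rho(0)$. The expected occupation density of this passage is $2\rho h$.

Let $u_j$ solve \eqref{ode} with $u_j(i)=\Chi_{\{i=j\}}$. Then $u_j(x)$ is the Laplace transform of the exit time from $x$, restricted to exits at $j$. For an excursion ending at time $b$, the quantity $1-e^{-\lambda\zeta}$ is the integral of $\lambda e^{-\lambda(b-t)}$ over the excursion interval. The Markov property at time $t$ therefore gives
$$
\E U_{0j}(\lambda)=2\lambda\int_0^1\rho hu_j=\int_0^1h\,(\rho u_j')'=-\rho u_j'(0)+u_j(1)-u_j(0).
$$
This equals $\Lambda_{0j}(\lambda)-\Lambda_{0j}(0)$. The second half of the cycle is treated symmetrically.

By Knight's theorem the processes $B^l$ are independent. In natural scale, \eqref{refl} is a reflected equation with a Lipschitz coefficient, so $X^l$ is a function of $B^l$. Thus the cells are independent.

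If $\tau'$ is the duration of a cycle, then $|U_{ij}(\mathrm i\theta)|\le|\theta|\tau'$ and $|\partial_\theta U_{ij}(\mathrm i\theta)|\le\tau'$. Hence $\|M\|_\cH\le C(\tau'+V_0+V_1)$. The time and the local time accumulated before hitting a given end have means bounded uniformly in the starting point. By Khasminskii's lemma, $\|M\|_\cH$ has $L_p$-norm at most $Cp$.

Put $z_l=\sqrt N\,\|\hat M_l-\mu(s_l)\|_\cH$. Burkholder's inequality in Hilbert space, whose constant is $p-1$ for $p\ge2$, bounds the $L_p$-norm of $z_l$ by $Cp^2$. Now $\Xi^2\le(c_*m)^{-1}\sum z_l^2$. So $\Xi$ also has $L_p$-norm at most $Cp^2$, which gives the tail bound. The fourth central moment of $m^{-1}\sum z_l^2$ is at most $Cm^{-2}$ by independence, which gives the last bound.

Finally, $y$ completes $N$ cycles in $I_l$ after the time $\tau_{x_{l-1}}$ plus $N$ i.i.d.\ round trips between $x_{l-1}$ and $x_l$. By Lemma \ref{Le.mom}, a round trip has $p$-th moment at most $C_p\delta$. For small $c_*$ the total time has mean at most $T/2+C$. By Rosenthal's inequality its sixth central moment is at most $CT^3$. Hence $\P_S(\Gamma^c)\le CmT^{-3}\le CT^{-2}$. \qed

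\subsection{An inequality in a sector}

\begin{lemma}\label{Le.sector}
Let $R>0$ and let $\varphi$ be holomorphic near the closed sector $|\arg z|\le\pi/4$. Suppose that $|\varphi(z)|\le Ae^{|\Im z|}$ in the sector, and that $|\varphi(z)|\le Ae^{|\Im z|-2\beta R}$ on its boundary. Then, with an absolute constant $c>0$,
$$
|\varphi(t)|\le A\exp\big(-c(R-t)^{3/2}R^{-1/2}\big),\qquad0\le t\le R .
$$
\end{lemma}

\begin{proof}
In the sector slit along $[1,\infty)$ define
$$
\Psi(z)=\frac2\varpi\int_z^1\frac{v-z}{\sqrt{1-v^4}}\,\d v=2\beta-z+\frac2\varpi\int_0^z\frac{z-v}{\sqrt{1-v^4}}\,\d v .
$$
The first expression shows that $\Re\Psi=0$ on both sides of the slit. On the two rays the last integral is purely imaginary, so there $\Re\Psi=2\beta-|\Im z|$.

In each half of the sector, $\Psi''(z)=\pm2\mathrm i/(\varpi z^2)+O(|z|^{-6})$ at infinity. Hence $\Re\Psi$ differs there from a real linear function by a bounded quantity. The boundary values show that this linear function is $-|\Im z|$.

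Thus $\varphi(Rz)e^{R\Psi(z)}$ is bounded in the slit sector, and its modulus is at most $A$ on the boundary. By the Phragm\'en--Lindel\"of principle it is at most $A$ everywhere. It remains to note that $\Psi(z)\ge c(1-z)^{3/2}$ on $[0,1]$.
\end{proof}

\subsection{Transformation operators}

The following representation is of a classical kind, see \cite{LeSa}.

\begin{lemma}\label{Le.kernel}
In the notation of Subsection 4.1, $G(\kappa)=\int(g+Kg)(z)e^{2\kappa z}\d z$, where
$$
Kg(z)=\int_{|z|\le|x|\le1/2}K(x,z)g(x)\,\d x .
$$
For $s,\tilde s\in\cK$ these operators form a compact set in the Hilbert--Schmidt norm, and $\|(I+K)^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Solve \eqref{dirac} by iteration. For $x>0$, the term of order $j\ge1$ is
$$
\int_{0<t_1<\dots<t_j<x}s(t_1)\cdots s(t_j)\,e^{\kappa z}\,\d t,\qquad z=2\sum_{i=1}^j(-1)^{i-1}t_i+(-1)^jx\in[-x,x].
$$
The even terms add up to $p-e^{\kappa x}$ and the odd terms to $n$. Taking $z$ as a variable in place of $t_1$, we write this term as $\int_{-x}^xk_j(x,z)e^{\kappa z}\d z$ with $|k_j|\le(\sup|s|)^j/(j-1)!$. The case $x<0$ is the same.

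Multiplying these representations gives
$$
p\tilde p-n\tilde n=e^{2\kappa x}+\int_{-|x|}^{|x|}K(x,z)e^{2\kappa z}\d z ,
$$
where $|K|\le C$ and $K$ depends continuously on $(s,\tilde s)$ in the uniform norm. The set $\cK$ is compact in that norm. Finally, $K$ is a Volterra operator in the variable $|x|$, so its $j$-th iterated kernel is bounded by $C^j/(j-1)!$.
\end{proof}

\subsection{Proof of Proposition \ref{Pr.pair}}

{\it Step 1: the linear problem.} Put $c_\alpha=1-4\alpha$ and
$$
\psi(v)=c_\alpha\beta\int_0^v\frac{\d z}{\sqrt{\cosh(\pi z/2)}},\qquad|\Im v|\le1 .
$$
The substitution $t=\cosh(\pi z/2)^{-1/2}$ shows that $\psi(\pm\infty)=\pm c_\alpha/2$. On the four half-lines of $\Im v=\pm1$ issuing from $\pm\mathrm i$, the argument of $\psi'$ is constant and equal to $\pm\pi/4$. Also $\psi(\pm\mathrm i)$ is imaginary. So these half-lines are mapped onto the sides of the square $|\Re x|+|\Im x|\le c_\alpha/2$.

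For real $|x|<c_\alpha/2$ let $v=\psi^{-1}(x)$ and
$$
H(x)=e^{-\sqrt A\,v^2}\sin(Av).
$$
Put $H=0$ elsewhere. Every derivative of $v$ is $O(e^{C|v|})$, so $H$ is a smooth odd function. Moreover,
$$
H^{(j)}=e^{-\sqrt A\,v^2}\Big((Av')^j\sin(Av+j\pi/2)+O(A^{j-1/2}e^{C|v|})\Big),\qquad Av'(0)=\Omega .
$$
Substituting $v=A^{-1/4}u$ and using the Riemann--Lebesgue lemma, we get $\|H^{(j)}\|_2\sim c\,\Omega^jA^{-1/8}$, with $c$ independent of $j$. So $h=\eta H'/\|H'\|_2$ is even, has integral zero, and satisfies $\|h^{(j)}\|_2\sim\eta\Omega^j$.

Let $b(\kappa)=\int h(x)e^{2\kappa x}\d x$, an even function. Integrate by parts and substitute $x=\psi(v)$. Then move the contour to $\Im v=\pm1$ for the terms containing $e^{\pm\mathrm iAv}$; the function $\psi'$ is integrable on these lines. On the square, $\Re(2\kappa x)\le c_\alpha\max(|\Re\kappa|,|\Im\kappa|)$. Therefore
\begin{equation}\label{b}
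|b(\kappa)|\le C\epsilon\,|\kappa|\,e^{c_\alpha|\Re\kappa|}\qquad\mbox{if }\Re\kappa^2\ge-6 .
\end{equation}

\medskip
{\it Step 2: removing the nonlinearity.} We choose $s$ so that $b$ is exactly its scattering coefficient. Prescribing this coefficient in order to control the support is a known device in nonlinear Fourier analysis, see \cite{TaTh,Wa}.

For odd $j$, let $N_j(f_1,\dots,f_j)$ be the density of the image of the measure $\Chi_{\{t_1<\dots<t_j\}}\prod f_i(t_i)\,\d t$ under the map $t\mapsto t_1-t_2+\dots+t_j$. This alternating sum lies in $[t_1,t_j]$, so $N_j$ preserves support in $[-c_\alpha/2,c_\alpha/2]$. For functions with this support, Young's inequality gives $\|N_j\|_2\le\prod\|f_i\|_2$.

The map $N_j$ commutes with simultaneous translations, so it obeys the Leibniz rule. Hence the same product bound holds for the norm
$$
\|f\|_*=\sum_{i=0}^k\frac{\|f^{(i)}\|_2}{i!\,\Omega^i}
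$$
on $H^k(\bbr)$. Also $N_j(f,\dots,f)$ is even if $f$ is. Since $\|h\|_*\le3\eta\to0$, the contraction principle gives an even function $s$, supported in the same interval, with
$$
s+N_3(s,s,s)+N_5(s,\dots,s)+\dots=h,\qquad\|s-h\|_*=O(\eta^3).
$$
This proves (a). It also shows that $\sup s^2=O(\eta^2\Omega)\to0$.

Iterating \eqref{dirac} from $-1/2$ to $1/2$, we find that the transfer matrices of the drifts $\pm s$ are
$$
\begin{pmatrix}e^\kappa a(\kappa)&\pm b(\kappa)\\ \pm b(\kappa)&e^{-\kappa}a(-\kappa)\end{pmatrix},
$$
where
$$
a(\kappa)=1+\sum_{j=2,4,\dots}\int_{t_1<\dots<t_j}s(t_1)\cdots s(t_j)\,e^{2\kappa(t_1-t_2+\dots-t_j)}\d t
$$
is the same for both signs. Since $\sinh\int s=b(0)=0$, the function $\rho$ takes the same value at both ends.

\medskip
{\it Step 3: the exit laws.} As $s$ is even, the reflection $x\mapsto-x$ exchanges the two drifts. So it suffices to start from $-1/2+\alpha$. Put
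$$
a_\pm(\kappa)=\tfrac12\big(e^\kappa a(\kappa)\pm e^{-\kappa}a(-\kappa)\big).
$$
The drift vanishes to the left of the starting point. Hence, under the drift $\pm s$, the Laplace transforms at $\lambda=\kappa^2/2$ of the exit time on the right and on the left are
$$
\frac{\sinh\alpha\kappa}{a_-(\kappa)}\qquad\mbox{and}\qquad\cosh\alpha\kappa-\frac{\sinh\alpha\kappa}{a_-(\kappa)}\,\big(a_+(\kappa)\pm b(\kappa)\big).
$$
So the laws agree on exits to the right. The densities $f^\pm$ of the exits to the left differ by a function with Laplace transform $-2b(\kappa)\sinh(\alpha\kappa)/a_-(\kappa)$.

The odd entire function $a_-(\kappa)-\sinh\kappa$ is $O(\eta^2e^{|\Re\kappa|})$, and hence also $O(\eta^2\min(1,|\kappa|)e^{|\Re\kappa|})$. For $\Re\kappa^2\ge-6>-\pi^2$ we have $|\sinh\kappa|\ge c\min(1,|\kappa|)e^{|\Re\kappa|}$. By \eqref{b}, the transform of $f^+-f^-$ is therefore holomorphic for $\Re\lambda\ge-3$, and bounded there by $C\epsilon|\kappa|e^{-3\alpha|\Re\kappa|}$.

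We invert it along the line $\Re\lambda=-3$, and along the line $\Re\lambda=2\alpha^2/t^2$, on which $|\Re\kappa|\ge\max(2\alpha/t,|\kappa|/\sqrt2)$. This gives
$$
|f^+(t)-f^-(t)|\le C\epsilon\,\min\big(e^{-3t},e^{-2\alpha^2/t}\big).
$$

The two Girsanov densities $\exp(\pm\int s\,\d X-\frac12\int s^2\d t)$, taken up to the exit time $\tau$, have sum at least $2\exp(-\tau\sup s^2/2)$. The Brownian density of the exit to the left is at least $c\exp(-\alpha^2/(2t)-\pi^2t/2)$, by its classical expansions for small and large $t$. Thus $f^++f^-\ge c\exp(-\alpha^2/(2t)-5t)$ for large $A$. The squared Hellinger distance is then at most
$$
\int_0^\infty\frac{(f^+-f^-)^2}{f^++f^-}\,\d t\le C\epsilon^2 ,
$$
which is (b). \qed

\end{document}
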